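\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\rows}{rows}

\title{Is a Net Needed to Learn Misspecified Sparse Linear Bandits?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{dong2023} study bandits whose rewards are within $\varepsilon$ of an $s$-sparse linear function of $d$ features. Their main theorem says that $O(\varepsilon^{-s}\binom ds)$ queries suffice to find an $s$-sparse parameter that predicts every reward to within $O(\varepsilon)$. Its proof puts a net on the parameters, groups the actions using a second copy of the net, and analyzes an elimination rule by cases. In this paper, we prove the theorem in two short paragraphs, with the same constants and none of these devices. Each query refutes a parameter by a margin, so the refuted parameters are far apart, and only so many of them fit in a ball. Rescaling these parameters shows that $9^{s+1}\binom ds$ queries give error $9\varepsilon$, which removes $\varepsilon$ from the sample complexity. We also give a short proof of the accompanying lower bound. All proofs are self-contained.
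\end{abstract}

\section{Introduction}
A learner with too many actions to try must predict the rewards of most of them from their features, and in practice the prediction model is only approximately right. For linear models this is costly. If $d$ features approximate the rewards to within $\varepsilon$, finding an $O(\varepsilon)$-optimal action can take exponentially many queries in $d$ \citep{du2020}, although nearly linearly many suffice for an $O(\varepsilon\sqrt d)$-optimal one \citep{lattimore2020}. \citet{dong2023} show that sparsity helps: if the parameter has $s$ non-zero entries, then $O(\varepsilon^{-s}\binom ds)$ queries determine all rewards to within $O(\varepsilon)$.

This bound is the size of a net of sparse parameters, and their proof builds such a net and deletes its points one at a time. The true parameter is generally not in the net, so it must be rounded, and the rounding error must be carried through every test. We show that the net can be dropped. A learner that queries only where the remaining parameters disagree produces a separated set as it runs, with one point for each query.

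\paragraph{Contribution.}
\begin{itemize}
\item We prove the main upper bound of \citet[Section 4.1]{dong2023} from two triangle inequalities, Cauchy--Schwarz and one comparison of volumes (Theorem~\ref{thm:main}). As in their result, the learner is deterministic, its output is $s$-sparse, and the error bound holds for all actions. This proof uses nothing else in the paper.
\item We obtain both regimes of their lower bound from a single Chernoff estimate (Theorem~\ref{thm:lower}).
\item We adapt the proof of Theorem~\ref{thm:main} to replace $\varepsilon^{-s}$ by $9^{s+1}$ while keeping error $O(\varepsilon)$ (Theorem~\ref{thm:free}).
\end{itemize}

\section{Related work}\label{sec:related}
The query rule we use is an old one. What we contribute is its analysis for this problem, so we first record where each ingredient comes from.

\paragraph{Misspecified sparse bandits and reinforcement learning}
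\citet{dong2023} eliminate triples made of a support, a net point for the parameter, and a net point labelling a group of actions. \citet{du2024} extend the problem to reinforcement learning and also eliminate from a net of sparse parameters. Their upper bound concerns a near-optimal policy, not a prediction of every reward.

\paragraph{Querying by disagreement}
Querying only where the consistent hypotheses disagree goes back to \citet{cohn1994}. For a finite class, each such query deletes a hypothesis. This is the enumeration algorithm of \citet{li2008}, whose framework \citet{szita2011} extend to misspecified classes. Running it on a net is the shortest earlier route to the theorem that we know, and we compare with it in Remark~\ref{rem:compare}. The algorithm closest to ours is that of \citet{vanroy2019} for dense misspecified bandits. They keep a continuous set of parameters and query the action of largest disagreement. They count queries with a determinant, which gives error of order $\varepsilon\sqrt d$ up to a logarithmic factor. The witnesses in our proof are a uniform-norm version of the sequences that define the eluder dimension \citep{russo2013,li2021}.

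\paragraph{Discretization and nearly orthogonal vectors}
The volume bound for separated sets is classical. \citet{kashin2021} show that $e^{O(s)}$ points determine the uniform norm on an $s$-dimensional function space up to a constant factor. Substituting their result for the G-optimal design in \citet[Section 5]{dong2023} would be another way to reach a bound like Theorem~\ref{thm:free}; our proof needs no such estimation stage. Our lower bound keeps the reduction of \citet{du2020}, which hides one rewarding action among nearly orthogonal ones. We build these by a Gilbert--Varshamov argument applied to the signed block vectors of \citet{kane2014}; see \citet{nelson2012} for this use of codes.

\section{Preliminary}
We write $[d]=\{1,\dots,d\}$, and $\norm{\theta}_0$ for the number of non-zero entries of $\theta$. For $\cM\subseteq[d]$, the vector $\theta_{\cM}$ is the restriction of $\theta$ to $\cM$, and $\R^{\cM}$ is the subspace of vectors that vanish outside $\cM$. Logarithms are natural.

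The model is that of \citet{dong2023}. The actions are the rows of a known matrix $\Phi\in\R^{k\times d}$, and each has $\norm{a}_2\le1$. Querying $a$ reveals a deterministic reward $r_a$. The learner knows $\varepsilon>0$ and $s\in[d]$. There is an unknown $\theta^*\in\R^d$ with $\norm{\theta^*}_0\le s$ and $\norm{\theta^*}_2\le1$ such that
\begin{equation}\label{eq:model}
|r_a-\ip{a,\theta^*}|\le\varepsilon\qquad\text{for all }a\in\rows(\Phi).
\end{equation}
The cost of an algorithm is its number of queries. Computation is not restricted.

\section{Main Results}
Section~\ref{sec:upper} contains the whole proof of the upper bound. Section~\ref{sec:lower} treats the lower bound and is independent of it.

\subsection{An Algorithm that Needs No Net}\label{sec:upper}
The idea is to keep every sparse parameter that fits the observed rewards to within $\varepsilon$, and to query an action only if two of these parameters disagree on it by clearly more than $2\varepsilon$. Whatever the reward turns out to be, one of the two is then far from every parameter that survives. Algorithm~\ref{alg} states the rule, with a slack $\gamma$ that sets the margin.

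\begin{algorithm}[htb]
\caption{Querying by Disagreement}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\Phi$, $s$, $\varepsilon$, and a slack $\gamma>0$.
\STATE \textbf{Initialize:} $\Theta:=\{\theta\in\R^d:\norm{\theta}_0\le s,\ \norm{\theta}_2\le1\}$.
\WHILE{some $a\in\rows(\Phi)$ and $\theta,\theta'\in\Theta$ satisfy $|\ip{a,\theta-\theta'}|>2\varepsilon+2\gamma$}
\STATE Query $a$, and remove from $\Theta$ every $\vartheta$ with $|r_a-\ip{a,\vartheta}|>\varepsilon$.
\ENDWHILE
\STATE \textbf{Output:} any $\hat\theta\in\Theta$, and a set $\cL\subseteq[d]$ of size $s$ containing its support.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg} makes at most
\[
\Big(1+\frac2\gamma\Big)^s\binom ds
\]
queries, and $|r_a-\ip{a_{\cL},\hat\theta_{\cL}}|\le3\varepsilon+2\gamma$ for every $a\in\rows(\Phi)$.
\end{theorem}

\begin{proof}
\emph{Correctness.} By \eqref{eq:model}, $\theta^*$ is never removed. So when the loop stops, $\Theta$ is non-empty and $|\ip{a,\hat\theta-\theta^*}|\le2\varepsilon+2\gamma$ for every action $a$. Adding \eqref{eq:model} gives the error bound.

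\emph{Sample complexity.} Let $a_t$ be the $t$-th action queried. The two predictions that caused this query differ by more than $2\varepsilon+2\gamma$, so one of them misses $r_{a_t}$ by more than $\varepsilon+\gamma$. Call its parameter the \emph{witness} $\theta_t$. Every later witness $\theta_u$ survived query $t$, so it misses $r_{a_t}$ by at most $\varepsilon$. Hence
\[
\norm{\theta_t-\theta_u}_2\ \ge\ |\ip{a_t,\theta_t-\theta_u}|\ >\ \gamma\qquad\text{for all }t<u.
\]
Fix $\cM\subseteq[d]$ of size $s$. Within $\R^{\cM}$, the balls of radius $\gamma/2$ around the witnesses lying there are disjoint and are contained in the ball of radius $1+\gamma/2$ around the origin. Comparing volumes, there are at most $(1+2/\gamma)^s$ of them. Every witness lies in one of the $\binom ds$ spaces $\R^{\cM}$, which proves the bound.
\end{proof}

Taking $\gamma=\varepsilon/2$ gives error $4\varepsilon$ with $(1+4/\varepsilon)^s\binom ds$ queries. These are exactly the constants in the proof of \citet{dong2023}. Taking $\gamma=4\varepsilon$ gives their stated bound with no hidden dependence on $s$:
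\[
\text{error at most }11\varepsilon\quad\text{with at most}\quad\varepsilon^{-s}\binom ds\text{ queries.}
\]
Indeed, $1+1/(2\varepsilon)\le1/\varepsilon$ if $\varepsilon\le1/2$. If $\varepsilon>1/2$, the threshold $10\varepsilon$ exceeds $2$ and nothing is queried. For either choice of $\gamma$, an action maximizing $\ip{a,\hat\theta}$ is optimal to within twice the error, and so is $O(\varepsilon)$-optimal.

\begin{remark}[Comparison with earlier proofs]\label{rem:compare}
The original proof has two nets, the groups of actions, a test between different supports and a two-case elimination rule. Finite-class enumeration on a net (Section~\ref{sec:related}) avoids much of this, but it still has to choose a maximal separated set, bound its size, deduce that it covers, round $\theta^*$, and widen the tolerance so that the rounded point survives. Only then does its elimination argument begin. Of these preparations, the proof above keeps only the size bound, because $\theta^*$ itself is a candidate and the separation comes from the queries. This is also what permits Section~\ref{sec:free}, where each witness is given its own scale.
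\end{remark}

\begin{remark}[The algorithm in the original statement]
\citet{dong2023} state the guarantee for their own algorithm, and we prove it for Algorithm~\ref{alg}. Some change of algorithm is necessary, since their net lies on the unit sphere. With $s=1$, the single action $e_1$, $\theta^*=e_1/2$ and reward $1/2$, each of their candidates predicts $0$ or $\pm1$, however small $\varepsilon$ is. Their proof also uses that the rounded parameter fits the rewards to within $\varepsilon$, whereas rounding gives $3\varepsilon/2$. Both points are easy to repair, and neither arises without a net.
\end{remark}

\subsection{Lower bound}\label{sec:lower}
The lower bound requires many sparse, nearly orthogonal unit vectors. \citet{dong2023} draw Bernoulli--Gaussian vectors and then control their norms, supports and inner products separately. Putting one signed entry in each of $s$ blocks makes the norm and the sparsity exact, so that one estimate is left.

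\begin{lemma}\label{lem:code}
Let $0<\alpha<1$ and $q=\lfloor d/s\rfloor$. There are $k\ge\frac12(1+\alpha q)^{\alpha s/2}$ unit vectors $a_1,\dots,a_k\in\R^d$, each with exactly $s$ non-zero entries, such that $|\ip{a_i,a_j}|\le\alpha$ whenever $i\ne j$.
\end{lemma}

\begin{proof}
Take $s$ disjoint blocks of $q$ coordinates. Let $\cC$ consist of the vectors with one entry $\pm1/\sqrt s$ in each block and zeros elsewhere. Fix $b\in\cC$ and draw $a\in\cC$ uniformly. Then $s\ip{a,b}$ is a sum of $s$ independent copies of a variable $X$ that equals $1$ and $-1$ with probability $1/(2q)$ each, and is $0$ otherwise. For $\lambda=\log(1+\alpha q)$,
\[
\mathbb E\,e^{\lambda X}=1+\frac{(e^\lambda-1)(1-e^{-\lambda})}{2q}\le1+\frac{\alpha\lambda}2\le e^{\alpha\lambda/2}.
\]
Markov's inequality and symmetry give $\mathbb P(|\ip{a,b}|>\alpha)\le2e^{-\alpha\lambda s/2}$. Now let $\{a_1,\dots,a_k\}$ be a maximal subset of $\cC$ with the required inner products. Every $a\in\cC$ has $|\ip{a,a_i}|>\alpha$ for some $i$, so a union bound gives $1\le2ke^{-\alpha\lambda s/2}$.
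\end{proof}

\begin{definition}
Let $0<\eta<1$. An algorithm is \emph{$(\eta,\Delta)$-sound} if, on every instance, it returns an action $\hat a$ with $r_{\hat a}\ge\max_a r_a-\Delta$ with probability at least $1-\eta$.
\end{definition}

\begin{theorem}\label{thm:lower}
Let $\varepsilon\le\Delta\le1/2$ and $\alpha=\varepsilon/(2\Delta)$. If an $(\eta,\Delta)$-sound algorithm always makes at most $n$ queries, then
\[
n+1\ \ge\ \frac{1-\eta}2\big(1+\alpha\lfloor d/s\rfloor\big)^{\alpha s/2}
\ \ge\ \frac{1-\eta}2\exp\left(\min\left\{\frac d{32}\Big(\frac\varepsilon\Delta\Big)^2,\ \frac s8\cdot\frac\varepsilon\Delta\right\}\right).
\]
\end{theorem}

\begin{proof}
Use the vectors of Lemma~\ref{lem:code} as the actions. In instance $i$, action $a_i$ has reward $2\Delta$ and all others have reward $0$. Then \eqref{eq:model} holds with $\theta^*=2\Delta a_i$, and $a_i$ is the only acceptable answer.

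Fix the algorithm's random choices and run it on the all-zero rewards, which also satisfy \eqref{eq:model}. At most $n+1$ actions are queried or returned. If $a_i$ is not among them, the run on instance $i$ is identical and fails. Averaging over the random choices, the success probabilities on the $k$ instances sum to at most $n+1$. Thus $(1-\eta)k\le n+1$, which gives the first inequality. The second follows from $\lfloor d/s\rfloor\ge d/(2s)$ and $\log(1+x)\ge\frac12\min\{x,1\}$ for $x\ge0$.
\end{proof}

\begin{remark}
The two terms in the minimum are the two regimes of \citet[Section 4.2]{dong2023}, and they meet at $\varepsilon/\Delta=4s/d$. Our statement displays a constant factor and an additive one, for the final guess, that theirs omits. The condition $\Delta\le1/2$ ensures $\norm{\theta^*}_2\le1$, and their construction needs it for the same reason.
\end{remark}

\section{Removing the $\varepsilon^{-s}$ Dependence}\label{sec:free}
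\citet[Section 5]{dong2023} reduce the number of queries to $O(s\log s\binom ds)$ by accepting error $O(\varepsilon\sqrt s)$. We show that $\varepsilon$ can be removed from the count while the error stays $O(\varepsilon)$. The idea is to query the largest disagreement first, as \citet{vanroy2019} do, and to measure each witness in units of that disagreement.

Formally, run Algorithm~\ref{alg} with $\gamma=3\varepsilon$, always choosing $(a,\theta,\theta')$ to maximize $|\ip{a,\theta-\theta'}|$. The maximum exists because $\Theta$ is compact and there are finitely many actions.

\begin{theorem}\label{thm:free}
With this choice, Algorithm~\ref{alg} makes at most
\[
9^{s+1}\binom ds
\]
queries, and $|r_a-\ip{a_{\cL},\hat\theta_{\cL}}|\le9\varepsilon$ for every $a\in\rows(\Phi)$.
\end{theorem}

\begin{proof}
\emph{Correctness.} This is Theorem~\ref{thm:main} with $\gamma=3\varepsilon$.

\emph{Sample complexity.} Let $w_t>8\varepsilon$ be the maximum at query $t$, attained at the action $a_t$. One of the two maximizing parameters, call it $\theta_t$, has $|\ip{a_t,\theta_t-\theta^*}|\ge w_t/2$. Set
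\[
v_t=\Phi(\theta_t-\theta^*)/w_t\in\R^k,
\]
with coordinates indexed by the actions, so that $|v_t(a_t)|\ge1/2$. Both $\theta_t$ and $\theta^*$ are in $\Theta$ just before query $t$, so the maximality of $w_t$ gives $\norm{v_t}_\infty\le1$. For $u>t$, both $\theta_u$ and $\theta^*$ predict $r_{a_t}$ to within $\varepsilon$, so $|v_u(a_t)|\le2\varepsilon/w_u<1/4$. Hence
\[
\norm{v_t-v_u}_\infty>1/4\qquad\text{for all }t<u.
\]
Fix $\cM\subseteq[d]$ of size $s$. The vectors $v_t$ with $\theta_t\in\R^{\cM}$ lie in the span of $\Phi\theta^*$ and the columns of $\Phi$ indexed by $\cM$, which has dimension at most $s+1$. Within this span, the $\ell_\infty$-balls of radius $1/8$ around them are disjoint and are contained in the $\ell_\infty$-ball of radius $9/8$ around the origin. Comparing volumes, there are at most $9^{s+1}$ of them. Summing over $\cM$ proves the bound.
\end{proof}

In particular, $9(9ed/s)^s$ queries find an $18\varepsilon$-optimal action. Conversely, let $\Delta=K\varepsilon\le1/2$ for a fixed $K\ge18$, and write $q=\lfloor d/s\rfloor$. Bernoulli's inequality gives $1+\alpha q\ge(1+q)^\alpha$, and $1+q\ge\max\{2,d/s\}$. Theorem~\ref{thm:lower} therefore yields
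\[
n+1\ge\frac{1-\eta}2\max\{2,d/s\}^{s/(8K^2)}.
\]
So for fixed $K$ and $\eta$, the order $s\log(ed/s)$ of the exponent in Theorem~\ref{thm:free} cannot be improved.

\section{Conclusions}
The upper bound of \citet{dong2023} follows from one observation: the parameters refuted by successive queries are far apart. Measured in the Euclidean norm, their separation gives the original theorem with its constants. Measured relative to the current disagreement, it gives a sample complexity independent of $\varepsilon$. Our bounds do not determine how the constant in the exponent depends on the approximation factor $K$, and we have not addressed running time.

\begin{thebibliography}{99}

\bibitem[Cohn et~al.(1994)]{cohn1994}
D.~Cohn, L.~Atlas, and R.~Ladner.
Improving generalization with active learning.
\emph{Machine Learning}, 15:201--221, 1994.

\bibitem[Dong and Yang(2023)]{dong2023}
J.~Dong and L.~F. Yang.
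Does sparsity help in learning misspecified linear bandits?
arXiv:2303.16998, 2023.

\bibitem[Du et~al.(2024)]{du2024}
A.~Y. Du, L.~F. Yang, and R.~Wang.
Misspecified $Q$-learning with sparse linear function approximation: Tight bounds on approximation error.
arXiv:2407.13622, 2024.

\bibitem[Du et~al.(2020)]{du2020}
S.~S. Du, S.~M. Kakade, R.~Wang, and L.~F. Yang.
Is a good representation sufficient for sample efficient reinforcement learning?
In \emph{International Conference on Learning Representations}, 2020.

\bibitem[Kane and Nelson(2014)]{kane2014}
D.~M. Kane and J.~Nelson.
Sparser Johnson--Lindenstrauss transforms.
\emph{Journal of the ACM}, 61(1), 2014.

\bibitem[Kashin et~al.(2021)]{kashin2021}
B.~Kashin, S.~Konyagin, and V.~Temlyakov.
Sampling discretization of the uniform norm.
arXiv:2104.01229, 2021.

\bibitem[Lattimore et~al.(2020)]{lattimore2020}
T.~Lattimore, Cs.~Szepesv\'ari, and G.~Weisz.
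Learning with good feature representations in bandits and in RL with a generative model.
In \emph{International Conference on Machine Learning}, 2020.

\bibitem[Li et~al.(2021)]{li2021}
G.~Li, P.~Kamath, D.~J. Foster, and N.~Srebro.
Understanding the eluder dimension.
arXiv:2104.06970, 2021.

\bibitem[Li et~al.(2008)]{li2008}
L.~Li, M.~L. Littman, and T.~J. Walsh.
Knows what it knows: A framework for self-aware learning.
In \emph{International Conference on Machine Learning}, 2008.

\bibitem[Nelson et~al.(2012)]{nelson2012}
J.~Nelson, H.~L. Nguyen, and D.~P. Woodruff.
On deterministic sketching and streaming for sparse recovery and norm estimation.
arXiv:1206.5725, 2012.

\bibitem[Russo and Van~Roy(2013)]{russo2013}
D.~Russo and B.~Van~Roy.
Eluder dimension and the sample complexity of optimistic exploration.
In \emph{Advances in Neural Information Processing Systems}, 2013.

\bibitem[Szita and Szepesv\'ari(2011)]{szita2011}
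I.~Szita and Cs.~Szepesv\'ari.
Agnostic KWIK learning and efficient approximate reinforcement learning.
In \emph{Conference on Learning Theory}, PMLR 19:739--772, 2011.

\bibitem[Van~Roy and Dong(2019)]{vanroy2019}
B.~Van~Roy and S.~Dong.
Comments on the Du--Kakade--Wang--Yang lower bounds.
arXiv:1911.07910, 2019.

\end{thebibliography}
\end{document}
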